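# How Good Must the Tracker Be? Sharp Thresholds for Dual Learning in Layered Control Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Matni coordinate a trajectory planner and a tracking controller through a learned dual network, and analyze the scheme when the tracker is nearly optimal. We determine what happens when the tracker is arbitrarily poor but the planner knows its value function. For each Linear Quadratic Regulator (LQR) problem, we find the exact penalty above which dual learning makes plan and execution agree for every linear tracker. For convex problems, we bound the resulting excess cost, with the best possible constant, by the tracker's suboptimality on a single reference. Above a second sharp threshold, a regret bound of the same kind holds for nonlinear trackers that change arbitrarily between episodes. Finally, we prove that joint training of the tracker and the dual network on LQR, with an exact critic, has finite total regret from any initialization and without exploration.

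## 1 Introduction

Many autonomous systems are organized in layers, with a planner proposing a trajectory and a feedback controller following it (Matni et al., 2024). Yang and Matni (2024) showed how to learn both layers. Their planner is penalized by the tracker's value function, which a critic supplies. A dual network shifts each plan before it reaches the tracker, and is trained on the mismatch between plan and execution. With an optimal tracker, this is a learned form of the method of multipliers.

In this work, we ask how good the tracker must be for this scheme to work. The tracker is poor early in training, and it need never become good on references that the planner does not request. With such a tracker, the mismatch is in general no longer the gradient of a dual function. We find that agreement between the layers requires no accuracy from a linear tracker, provided the penalty exceeds an explicit threshold. Low cost requires accuracy on just one reference per initial condition.

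### 1.1 Related Work

#### 1.1.1 Layered control architectures

Matni and Doyle (2016) derived planners with a tracking penalty. Srikanthan et al. (2023a) and Zhang et al. (2024) learn this penalty for a fixed controller, without a dual variable. Srikanthan et al. (2023b) add multipliers and obtain convergence on convex problems with exactly solved subproblems. Other work certifies a bound on the tracking error (Herbert et al., 2017; Li et al., 2026).

The closest result is Theorem 2 of Yang and Matni (2024). For LQR, it shows that the dual map approaches a ball around the optimal one when the batch is large and a fixed actor and critic are close to optimal in operator norm. We remove the closeness and batch requirements, obtain exact agreement between the layers, and bound the executed cost.

#### 1.1.2 Hierarchical reinforcement learning

Nachum et al. (2018) bound the suboptimality of a goal-conditioned hierarchy with an optimal upper layer, using an error that is uniform over states and low-level behaviors. Our bounds concern the upper layer that the algorithm produces, and charge the tracker only at the optimal reference. A similar dependence on the optimal policy alone appears in pessimistic offline learning (Jin et al., 2021).

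#### 1.1.3 Inexact multiplier methods

Convergence with approximate primal steps is known under summable errors, relative error criteria, or suitably scaled preconditioners (Rockafellar, 1976; Elman and Golub, 1994; Bramble et al., 1997; Eckstein and Silva, 2013). Here the error may be large and persistent. We use instead that the planner minimizes the true objective over the graph of the tracker, an idea familiar from Galerkin methods (Céa, 1964). In the planner's coordinates this graph moves with the dual variable, which is why instability is possible.

#### 1.1.4 Policy gradient and adaptive control

The global convergence results of Fazel et al. (2018) and Hambly et al. (2020) use a nondegenerate state covariance. Our tracker's data are chosen by the planner and can be degenerate. We therefore use the normalization argument of Goodwin et al. (1980) and the energy inequality of Hassibi et al. (1996). Our regret bounds also use the usual telescoping argument for online gradient methods (Zinkevich, 2003).

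### 1.2 Statement of Contributions

Let $\rho$ be the penalty and $L$ the smoothness constant of the state cost. We make four contributions.

1. For each LQR problem, we give a number $\rho_\star\le L/4$ such that dual learning converges to a unique consensus for every linear tracker exactly when $\rho>\rho_\star$ (Theorem 1).
2. For convex problems and $\rho>L/4$, we find the optimal constant relating the excess cost at consensus to the tracker's suboptimality. It equals one for $\rho\ge L$ (Theorem 2).
3. For $\rho\ge L$, we prove a regret bound for arbitrary sequences of trackers and critics. For $\rho<L$, it fails on every LQR problem (Theorem 3).
4. For LQR with an exact critic, we prove that joint training has finite total regret for every $\rho>0$ (Theorem 4).

## 2 Problem Formulation

For an initial condition $\xi\in\mathbb R^{d_x}$, consider
$$
J^*(\xi)=\min_{x,u}\ \mathcal C(x)+\mathcal D(u)\quad\text{s.t.}\quad x_{t+1}=f(x_t,u_t),\quad x_0=\xi,\quad u\in\mathcal U,
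\tag{1}
$$
where $x=x_{0:T}$ and $u=u_{0:T-1}$. We assume that $\nabla\mathcal C$ is $L$-Lipschitz with $L>0$, and fix a minimizer $(x^*,u^*)$. State constraints are discussed in Section 6.2. The excess cost of a feasible pair is
$$\mathrm{gap}=\mathcal C(x)+\mathcal D(u)-J^*(\xi).$$

A *tracker* $\pi$ is any map from a reference $y$ and an initial condition $\xi$ to a feasible pair $(x,u)$. Its value function is
$$p^\pi(y;\xi)=\mathcal D(u)+\tfrac\rho2\|y-x\|^2 .$$
The infimum of this expression over feasible pairs is $p^*(y;\xi)$. We omit $\xi$ when it is fixed.

Given a dual variable $\nu$ and a critic $\hat p$, the planner computes
$$
r\in\arg\min_r\ \mathcal C(r)+\hat p(r+\nu;\xi)
\tag{2}
$$
and sends $y=r+\nu$ to the tracker. We assume that the minimum is attained. The critic is *exact* if $\hat p=p^\pi$. The layers are in *consensus* if the executed trajectory satisfies $x=r$.

The dual network is $\nu=\Theta\varphi(\xi)$ for a feature map $\varphi$. On a batch of $b$ episodes, the update of Yang and Matni (2024) reads
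$$
\Theta_{k+1}=\Theta_k+\frac\eta b\sum_{i=1}^b(r_i-x_i)\varphi(\xi_i)^\top .
\tag{3}
$$

Finally, define
$$
\nu^*=-\nabla\mathcal C(x^*)/\rho,\qquad y^*=x^*+\nu^*,\qquad \delta^\pi=p^\pi(y^*)-p^*(y^*).
$$
Thus $\delta^\pi$ is the tracker's suboptimality on the one reference $y^*$. The algorithm does not know $y^*$.

## 3 Analysis for Linear Trackers

In this section, the dynamics are linear and the inputs are unconstrained. We write the stacked dynamics as $x=Eu+F\xi$.

### 3.1 With Quadratic Costs

An LQR problem has $\mathcal C(r)=r^\top Qr$ and $\mathcal D(u)=u^\top Ru$, with block diagonal $Q\succeq0$ and $R\succ0$. We take $L=2\|Q\|$. A *linear tracker* has the form $u=Ky+K_\xi\xi$ with arbitrary matrices. This covers all time-varying linear feedback on the state and the reference. Define
$$
H=R+E^\top QE,\qquad W=QEH^{-1}E^\top Q,\qquad N=Q-W,\qquad \rho_\star=\tfrac12\|W\|.
$$
Since $v^\top Nv=\min_u\,(v+Eu)^\top Q(v+Eu)+u^\top Ru$, we have $N\succeq0$ and hence $\rho_\star\le L/4$. Put $V=\rho I+N$ and $\|Z\|_V^2=\operatorname{tr}(Z^\top VZ)$.

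**Theorem 1.** *Consider an LQR problem with an exact critic, $\varphi(\xi)=\xi$, and i.i.d. initial conditions $\xi\sim\mathcal N(0,I)$.*

*(a) If $\rho>\rho_\star$, then every linear tracker has a unique matrix $\Theta^\pi$ that gives consensus for all $\xi$. For every $b\ge1$ and $0<\eta\le b/(b+d_x+1)$,*
$$
\mathbb E\|\Theta_k-\Theta^\pi\|_V^2\le\Big(1-\eta\,\frac{\rho-\rho_\star}{\rho+\|N\|}\Big)^k\|\Theta_0-\Theta^\pi\|_V^2 .
$$

*(b) If $\rho\le\rho_\star$, there is a linear tracker with $K$ of rank one for which the conclusion of (a) fails. When $\rho<\rho_\star$, this tracker makes $\mathbb E\,\Theta_k$ diverge geometrically for every $\eta>0$, every $b$, and almost every $\Theta_0$.*

*Proof.* See Appendix A.

The rate, the norm and the step size do not depend on the tracker, and one episode per update suffices. The tracker may ignore the reference or move in the opposite direction.

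### 3.2 With Convex Costs

We next allow general convex costs and an inexact critic, and determine the cost of consensus.

**Theorem 2.** *Fix $\xi$. Let $\mathcal C$ and $\mathcal D$ be finite and convex, and let the tracker's input be affine in $y$.*

*(a) Suppose that $\hat p-\alpha p^\pi$ is finite and convex in $y$, where $\alpha\rho>L/4$. Then $\nu\mapsto\nu+r-x$ is a contraction with factor $\frac12\sqrt{L/(\alpha\rho)}$. In particular, exactly one dual variable gives consensus.*

*(b) If the critic is exact and $\rho>L/4$, then at consensus*
$$
\mathrm{gap}\le\kappa\,\delta^\pi,\qquad
\kappa=\begin{cases}\big(2-\sqrt{L/\rho}\,\big)^{-2},&L/4<\rho<L,\\[2pt] 1,&\rho\ge L.\end{cases}
$$

*(c) For an exact critic and any $\rho>L/4$, neither the factor $\frac12\sqrt{L/\rho}$ nor $\kappa$ can be reduced, even over scalar LQR problems.*

*Proof.* See Appendix B.

Part (a) allows the critic to overestimate curvature and to have arbitrary errors in its linear term. For an LQR problem with a linear tracker and a critic that is a quadratic form in $(y,\xi)$, it also gives geometric convergence of (3), by the second step of Appendix A. The constants do not depend on the dynamics, the horizon or the dimension.

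## 4 Analysis for Arbitrary Trackers

We now return to general dynamics, costs and trackers. For one episode, define the augmented Lagrangian and the error
$$
\mathcal L=\mathcal C(r)+\mathcal D(u)+\tfrac\rho2\|r+\nu-x\|^2-\tfrac\rho2\|\nu\|^2,
$$
$$
\delta=\big[\hat p(y^*)-p^*(y^*)\big]+\big[p^\pi(y)-\hat p(y)\big].
$$
For an exact critic, $\delta=\delta^\pi$.

**Lemma 1.** *For every tracker, critic and dual variable,*
$$\mathcal L\le J^*+\delta-\tfrac{\rho-L}2\|\nu-\nu^*\|^2 .$$

*Proof.* See Appendix C.

At consensus, $\mathcal L-J^*=\mathrm{gap}$. Hence, for $\rho\ge L$, every consensus satisfies $\mathrm{gap}\le\delta$, with no convexity or duality assumption. A nonlinear tracker need not reach consensus, so we also bound the cost along the whole run.

**Assumption 1.** There is $\rho_0\ge0$ such that, for every initial condition encountered, every $r$, and every feasible $(x,u)$,
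$$
h(r,x,u):=\mathcal C(r)+\mathcal D(u)+\rho\,\nu^{*\top}(r-x)+\tfrac{\rho_0}2\|r-x\|^2-J^*\ge0 .
$$

This holds with $\rho_0=0$ for linear dynamics and convex $\mathcal C,\mathcal D,\mathcal U$ (see Appendix B). For nonlinear dynamics it is a restriction: it says that $\rho\nu^*$ is an exact multiplier at penalty $\rho_0$. It places no condition on the tracker.

**Theorem 3.** *(a) Let $\rho\ge L$ and let Assumption 1 hold. Suppose that $\nu^*(\xi)=\Theta^*\varphi(\xi)$ and $\|\varphi(\xi_k)\|\le1$. Run (3) with $b=1$ and a step size $\eta>0$ such that $\sigma:=(1-\eta)\rho-\rho_0>0$. Then, for arbitrary sequences of initial conditions, trackers and critics, and every $n$,*
$$
\sum_{k<n}\mathrm{gap}_k\le\Big(1+\frac{L+\rho_0}\sigma\Big)S_n,\qquad
\sum_{k<n}\|r_k-x_k\|^2\le\frac2\sigma S_n,
$$
*where $S_n=\sum_{k<n}\delta_k+\frac\rho{2\eta}\|\Theta_0-\Theta^*\|_F^2$.*

*(b) Consider any LQR problem with $\rho<L$, any $\xi$, and any $\Gamma>0$. There is a Lipschitz tracker that is optimal on a neighborhood of $y^*$ and, with its exact critic, admits a consensus with $\mathrm{gap}\ge\Gamma$.*

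*Proof.* See Appendix C.

In (b), the dual update stays at this consensus if $\xi$ is repeated. The regret then grows linearly although every $\delta_k$ is zero. Thus, for $L/4<\rho<L$, consensus guarantees low cost relative to $\delta^\pi$ for affine trackers but not for nonlinear ones. Appendix C also gives a version of (a) for dual networks that cannot represent $\nu^*$.

## 5 Analysis for Joint Training

Theorem 3 measures the tracker at $y^*$, whereas the tracker is trained on the planner's references. We now show that this training suffices for LQR.

Consider feedback trackers $u_t=K_ts_t$ on the augmented state $s_t=(x_t,y)$. In episode $k$, we plan with the exact critic of the current tracker $\pi_k$, execute, and apply (3) with $b=1$ and $\varphi(\xi)=\xi$. At the same time, we take one normalized deterministic policy gradient step (Silver et al., 2014):
$$
K_t\leftarrow K_t-\frac{\beta}{2m_k}\nabla_{K_t}p^{\pi_k}(y_k;\xi_k),\qquad m_k=1+\sum_{t<T}\|s_t\|^2 .
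\tag{4}
$$
The reference $y_k$ is held fixed in this derivative.

**Theorem 4.** *Consider any LQR problem and any $\rho>0$. Let $0<\eta<1$ and $0<\beta\le\|R+\frac\rho2E^\top E\|^{-1}$. For all initial gains, all $\Theta_0$, and every sequence with $\|\xi_k\|\le1$, the parameters remain bounded and*
$$
\sum_{k=0}^\infty\mathrm{gap}_k<\infty,\qquad\sum_{k=0}^\infty\|r_k-x_k\|^2<\infty .
$$

*Proof.* See Appendix D.

No exploration or separation of time scales is needed. In particular, the divergence in Theorem 1(b) cannot persist while the tracker learns according to (4).

The tracker itself need not approach the optimal one. Along optimal executions, $s_t$ lies in a subspace of dimension at most $d_x$. Any gains that agree with the optimal gains on these subspaces form, together with $\Theta^*$, a rest point of (3) and (4). These rest points are unbounded, so an analysis that assumes a small operator-norm error cannot cover them all.

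## 6 Examples

### 6.1 Unconstrained LQR

The LQR experiments of Yang and Matni (2024) use $Q=I$ and $R=0.01I$. In that case
$$
L=2,\qquad\rho_\star=\frac{\|E\|^2}{2(\|E\|^2+0.01)},
$$
so $\rho_\star\in(0.495,0.5)$ whenever $\|E\|\ge1$. The table compares the sweep in their Table 3 with our constant.

| $\rho$ | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| Reported relative cost | 2.04 | 1.24 | 1.11 | 1.10 | 1.19 |
| $\kappa$ from Theorem 2 | $\infty$ (limit) | 2.91 | 1 | 1 | 1 |

Their one markedly poor setting is $\rho=L/4$, just above $\rho_\star$. This agreement is only suggestive, since our bounds are worst-case, their critic is learned, and $\delta^\pi$ depends on $\rho$.

### 6.2 LQR with State Constraints

Under a hard state constraint, there may be no penalty that works for all linear trackers. Take $T=1$, $x_1=u$, $\mathcal C(r)=r_1^2$ and $\mathcal D(u)=u^2$, and constrain the plan to $r_1\ge0$. The tracker $u=-y_1$ is optimal at $y_1^*=0$.

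With an exact critic, the planner minimizes $r_1^2+(1+2\rho)(r_1+\nu_1)^2$. For $\nu_1>0$ it returns $r_1=0$, so $r_1-x_1=\nu_1$. The update $\nu\leftarrow\nu+\eta(r-x)$ therefore multiplies $\nu_1$ by $1+\eta$, whatever the value of $\rho$.

## 7 Conclusion

We showed that dual learning tolerates arbitrarily poor trackers when the planner knows their value function and the penalty is large enough. The sharp universal thresholds are $L/4$ for coordinating affine trackers and $L$ for bounding the cost of arbitrary ones. Both can be computed from the state cost alone. Our analysis assumes a globally solved planning problem and a dual network that is linear in its parameters, and Theorem 4 assumes an exact critic. Extending that theorem to a critic learned from the same episodes remains open.

## A Proof of Theorem 1

Throughout the appendices, we write $e=y-x$ and $w=r-x=e-\nu$.

The part of $p^\pi$ that is quadratic in $y$ has matrix
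$$P^\pi=K^\top RK+\tfrac\rho2(I-EK)^\top(I-EK).$$
It is positive definite, since $Ky=0$ and $(I-EK)y=0$ force $y=0$. Hence (2) has a unique solution, and for some matrix $G$,
$$
e=M\nu+G\xi,\qquad M=(I-EK)(Q+P^\pi)^{-1}Q .
$$

**Step 1: a common contraction.** Let $\rho>\rho_\star$ and take $\xi=0$, so that $u=Ky$ and $e=M\nu$. The planner's optimality condition is
$$Q(y-\nu)+P^\pi y=0. \tag{5}$$
We multiply by $y^\top$ and substitute $y=Eu+e$ and $y-\nu=Eu+w$ to get
$$
u^\top Hu+(e+w)^\top QEu+e^\top Qw+\tfrac\rho2\|e\|^2=0 .
$$
Minimizing over $u$ shows that the first two terms are at least
$$-\tfrac14(e+w)^\top W(e+w)=-\tfrac14\nu^\top W\nu-e^\top Ww .$$
Therefore $2e^\top Nw+\rho\|e\|^2\le\frac12\nu^\top W\nu$. Since $N\succeq0$, we also have $2e^\top Nw\ge e^\top Ne-\nu^\top N\nu$. Together these give
$$
\|M\nu\|_V^2\le\nu^\top(N+\rho_\star I)\nu\le\gamma^2\|\nu\|_V^2,\qquad
\gamma^2=\frac{\rho_\star+\|N\|}{\rho+\|N\|}<1 .
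$$

**Step 2: the stochastic update.** Since $w=(M-I)\nu+G\xi$, the unique consensus map is $\Theta^\pi=(I-M)^{-1}G$. Put $Z=\Theta_k-\Theta^\pi$ and $\Sigma=\frac1b\sum_i\xi_i\xi_i^\top$. Then (3) becomes $Z^+=Z+\eta(M-I)Z\Sigma$.

The Gaussian identity $\mathbb E(\xi\xi^\top)^2=(d_x+2)I$ gives $\mathbb E\Sigma^2=\tau I$ with $\tau=(b+d_x+1)/b$. Conditionally on $Z$, and using $\mathbb E\Sigma=I$ and $\eta\tau\le1$,
$$
\begin{aligned}
\mathbb E\|Z^+\|_V^2&=\|Z\|_V^2+2\eta\langle Z,(M-I)Z\rangle_V+\eta^2\tau\|(M-I)Z\|_V^2\\
&\le\|Z\|_V^2+\eta\big(\|MZ\|_V^2-\|Z\|_V^2\big)\\
&\le\big(1-\eta(1-\gamma^2)\big)\|Z\|_V^2 .
\end{aligned}
$$
Iterating proves (a).

**Step 3: an unstable tracker.** Let $0<\rho\le\rho_\star$, and choose a unit vector $e$ with $We=2\rho_\star e$. Set
$$u=-\tfrac12H^{-1}E^\top Qe,\qquad y=e+Eu,\qquad q=e^\top Qe\ge2\rho_\star .$$
Then $QEu=-\rho_\star e$ and $u^\top Hu=\rho_\star/2$. In particular $u\ne0$, and
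$$y^\top Qe=q-\rho_\star,\qquad y^\top Qy+u^\top Ru=q-\tfrac32\rho_\star .$$
Let $\nu=\theta e$, where
$$\theta=1-\frac{\rho_\star-\rho}{2(q-\rho_\star)}\in(\tfrac12,1].$$
Define $g_y=Q(y-\nu)+\frac\rho2e$ and $g_u=Ru-\frac\rho2E^\top e$. The choice of $\theta$ gives
$$g_y^\top y+g_u^\top u=y^\top Q(y-\nu)+u^\top Ru+\tfrac\rho2=0 .$$
Using $e=-QEu/\rho_\star$, we also have
$$g_u^\top u=u^\top Ru+\tfrac{\rho}{2\rho_\star}u^\top E^\top QEu>0 .$$

We may therefore set $K=ug_y^\top/(g_y^\top y)$ and $K_\xi=0$. Then $Ky=u$ and $K^\top g_u=-g_y$. The left side of (5) equals $g_y+K^\top g_u=0$, so $y$ is the planner's reference at $\nu$. Thus $M\nu=e=\lambda\nu$ with $\lambda=1/\theta$.

If $\rho=\rho_\star$, then $M-I$ is singular and there is no unique consensus map. If $\rho<\rho_\star$, then $\lambda>1$. For a corresponding left eigenvector $l$, each update multiplies the row vector $l^\top\big(\mathbb E\Theta_k+G/(\lambda-1)\big)$ by $1+\eta(\lambda-1)$. This vector is initially nonzero for almost every $\Theta_0$, which proves (b). ∎

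## B Proof of Theorem 2

We use the following inequality for a convex function $\psi$ with $L$-Lipschitz gradient (Nesterov, 2004, Theorem 2.1.5):
$$
\psi(z')\ge\psi(z)+\nabla\psi(z)^\top(z'-z)+\tfrac1{2L}\|\nabla\psi(z')-\nabla\psi(z)\|^2 .
\tag{6}
$$

**Part (a).** Take planner solutions at two dual variables, and let $\Delta$ denote differences between them. With $g=\nabla\mathcal C(r)$, optimality gives $-g\in\partial\hat p(y)$. The map $y\mapsto e$ is affine and $\hat p-\frac{\alpha\rho}2\|e\|^2$ is convex. Monotonicity of subgradients therefore gives $\alpha\rho\|\Delta e\|^2\le-\Delta g^\top\Delta y$.

Adding two copies of (6) gives $\Delta g^\top\Delta r\ge\|\Delta g\|^2/L$. Since $\Delta y=\Delta r+\Delta\nu$,
$$
\alpha\rho\|\Delta e\|^2\le-\tfrac1L\|\Delta g\|^2-\Delta g^\top\Delta\nu\le\tfrac L4\|\Delta\nu\|^2 .
$$
Thus $e=\nu+r-x$ is a single-valued contraction in $\nu$. Its unique fixed point is the dual variable that gives consensus.

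**Centering at the optimum.** Define
$$
\bar{\mathcal C}(r)=\mathcal C(r)-\mathcal C(x^*)+\rho\nu^{*\top}(r-x^*),\qquad
\bar{\mathcal D}(u)=\mathcal D(u)-\mathcal D(u^*)-\rho\nu^{*\top}E(u-u^*).
$$
Convexity gives $\bar{\mathcal C}\ge0$. First-order optimality of $u^*$ gives $\bar{\mathcal D}\ge0$, and the same holds on a convex input set $\mathcal U$. For $\rho_0=0$ we have $h=\bar{\mathcal C}(r)+\bar{\mathcal D}(u)$, which verifies Assumption 1. Also $\mathrm{gap}=\bar{\mathcal C}(x)+\bar{\mathcal D}(u)$.

With $\bar e=y-x-\nu^*$, expanding the square gives, for every feasible pair,
$$
\mathcal C(y-\nu)+\mathcal D(u)+\tfrac\rho2\|y-x\|^2
=\bar{\mathcal C}(y-\nu)+\bar{\mathcal D}(u)+\tfrac\rho2\|\bar e\|^2+c(\nu),
\tag{7}
$$
where $c(\nu)=J^*+\rho\nu^{*\top}\nu-\frac\rho2\|\nu^*\|^2$.

Let $d_0$ and $e_0$ be the values of $\bar{\mathcal D}$ and $\bar e$ when the tracker receives $y^*$. At $(y,\nu)=(y^*,\nu^*)$, the three nonnegative terms in (7) vanish for $u=u^*$. Hence
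$$\delta^\pi=d_0+\tfrac\rho2\|e_0\|^2 .$$

**Part (b).** For $\rho\ge L$, the claim follows from Lemma 1. Suppose that $\ell:=\sqrt{L/\rho}\in(1,2)$. At consensus, $y-\nu=x$ and $y-y^*=x-x^*+\bar e$. Put $g=\nabla\bar{\mathcal C}(x)$.

The planner's objective (7) has a nonnegative one-sided derivative in the direction $y^*-y$. Since the tracker is affine and $\bar{\mathcal D}$ is convex,
$$
0\le-g^\top(x-x^*+\bar e)+d_0-\bar{\mathcal D}(u)+\rho\bar e^\top(e_0-\bar e).
$$
By (6), $g^\top(x-x^*)\ge\bar{\mathcal C}(x)+\|g\|^2/(2L)$. Therefore
$$
\mathrm{gap}+\tfrac1{2L}\|g\|^2\le d_0+\rho\bar e^\top(e_0-\bar e)-g^\top\bar e .
$$
Inequality (6) also gives $\mathrm{gap}\ge\bar{\mathcal C}(x)\ge\|g\|^2/(2L)$. We multiply the last display by $\mu=1/(2-\ell)>1$ and use this lower bound on the term $(\mu-1)\,\mathrm{gap}$. Since $2\mu-1=\mu\ell$,
$$
\mathrm{gap}\le\mu d_0+\mu\rho\,\bar e^\top(e_0-\bar e)-\mu g^\top\bar e-\tfrac{\mu\ell}{2L}\|g\|^2 .
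$$
The last two terms are at most $\frac{\mu\rho\ell}2\|\bar e\|^2$, and $\mu(1-\ell/2)=1/2$. Thus
$$
\mathrm{gap}\le\mu d_0+\mu\rho\,\bar e^\top e_0-\tfrac\rho2\|\bar e\|^2
\le\mu d_0+\mu^2\tfrac\rho2\|e_0\|^2\le\mu^2\delta^\pi .
$$

**Part (c).** Take $T=1$, $x_1=u$, $\xi=1$, $\mathcal C(r)=\frac L2\|r\|^2$ and $\mathcal D(u)=\epsilon u^2$. Let the tracker be $u=(1-s)y_1-\xi$. The coordinate at time zero decouples and contributes to neither $\mathrm{gap}$ nor $\delta^\pi$. We have $u^*=y_1^*=0$ and $\delta^\pi=\epsilon+\rho/2$.

First let $\epsilon=0$ and $s=\ell=\sqrt{L/\rho}<2$. Then $e_1=\ell y_1+1$, and the planner solves $L(y_1-\nu_1)+\rho\ell e_1=0$. The slope of $e_1$ in $\nu_1$ is $\ell/2$. At consensus,
$$x_1=-\frac1{\ell(2-\ell)},\qquad\mathrm{gap}=\frac L2x_1^2=\frac{\delta^\pi}{(2-\ell)^2}.$$
These quantities are continuous in $\epsilon$ at zero, so problems with $\epsilon>0$ approach them. This proves sharpness of the contraction factor, and of $\kappa$ for $\rho<L$.

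For $\rho\ge L$, take $s=1$. Then $u=-1$ and $\mathrm{gap}=\epsilon+L/2$, so $\mathrm{gap}/\delta^\pi\to1$ as $\epsilon\to\infty$. ∎

## C Proof of Theorem 3

**Proof of Lemma 1.** We have $\mathcal L=\mathcal C(r)+p^\pi(y)-\frac\rho2\|\nu\|^2$. Comparing $r$ with the candidate $y^*-\nu$ in (2) gives
$$\mathcal L\le\mathcal C(y^*-\nu)+p^*(y^*)+\delta-\tfrac\rho2\|\nu\|^2 .$$
Feasibility of $(x^*,u^*)$ gives $p^*(y^*)\le\mathcal D(u^*)+\frac\rho2\|\nu^*\|^2$. Smoothness gives
$$\mathcal C(y^*-\nu)\le\mathcal C(x^*)-\rho\nu^{*\top}(\nu^*-\nu)+\tfrac L2\|\nu-\nu^*\|^2 .$$
Adding these bounds and completing the square proves the lemma. ∎

The next lemma does not require $\rho\ge L$, and we reuse it in Appendix D.

**Lemma 2.** *Assume the hypotheses of Theorem 3(a) other than $\rho\ge L$. Put $Z_k=\Theta_k-\Theta^*$ and $\kappa'=1+(L+\rho_0)/\sigma$. Then*
$$
\max\Big\{\frac{\mathrm{gap}_k}{\kappa'},\ \frac\sigma2\|w_k\|^2\Big\}
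+\frac\rho{2\eta}\big(\|Z_{k+1}\|_F^2-\|Z_k\|_F^2\big)\le\mathcal L_k-J^*(\xi_k).
$$

*Proof.* Fix the executed pair and regard $h$ as a function of $r$ alone. By definition,
$$\mathcal L-J^*=h(r)+\rho(\nu-\nu^*)^\top w+\tfrac{\rho-\rho_0}2\|w\|^2 .$$
Update (3) and $\|\varphi\|\le1$ give
$$\|Z_{k+1}\|_F^2-\|Z_k\|_F^2\le2\eta(\nu-\nu^*)^\top w+\eta^2\|w\|^2 .$$
Combining the two displays proves the claim with $h(r)+\frac\sigma2\|w\|^2$ in place of the maximum. Since $h\ge0$, it remains to bound the gap.

The function $h$ is nonnegative and has an $L'$-Lipschitz gradient, where $L'=L+\rho_0$. Evaluating it at $r-\nabla h(r)/L'$ shows that $\|\nabla h(r)\|^2\le2L'h(r)$. Smoothness and the Cauchy–Schwarz inequality then give
$$
\mathrm{gap}=h(x)\le\Big(\sqrt{h(r)}+\sqrt{L'/2}\,\|w\|\Big)^2\le\kappa'\Big(h(r)+\tfrac\sigma2\|w\|^2\Big).\qquad∎
$$

**Part (a).** Lemma 1 gives $\mathcal L_k-J^*(\xi_k)\le\delta_k$. Summing Lemma 2 over $k<n$ proves both bounds.

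If $\nu^*$ is not representable, let $\Theta^*$ be any matrix and put $\zeta_k=\Theta^*\varphi(\xi_k)-\nu^*(\xi_k)$. The proof of Lemma 2 acquires the term
$$\rho\zeta_k^\top w_k\ge-\tfrac\sigma4\|w_k\|^2-\tfrac{\rho^2}\sigma\|\zeta_k\|^2 .$$
Both bounds then hold with $\sigma/2$ in the prefactors and $\delta_k+\rho^2\|\zeta_k\|^2/\sigma$ in place of $\delta_k$.

**Part (b).** For LQR, $\bar{\mathcal C}$ and $\bar{\mathcal D}$ are the original quadratic forms in $r-x^*$ and $u-u^*$. By (7), we may translate $(y,u,\nu)$ by $(y^*,u^*,\nu^*)$ and assume that $\xi=0$ and $y^*=0$.

Let $v$ be a unit top eigenvector of $Q$. At $\nu=v$, the planner minimizes $\Psi(y,u(y))$, where
$$\Psi(y,u)=(y-v)^\top Q(y-v)+u^\top Ru+\tfrac\rho2\|y-Eu\|^2 .$$
Since $\rho/2<\|Q\|$, we can choose a small $u'\ne0$ such that, with $y'=v+Eu'$,
$$
\Psi(y',u')=u'^\top Hu'+\tfrac\rho2<\|Q\|,\qquad g:=\nabla_u\Psi(y',u')=2Ru'-\rho E^\top v\ne0 .
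$$
Define $u(y)=u'+\Lambda\|y-y'\|g$, where $\Lambda\|g\|^2>\|\nabla_y\Psi(y',u')\|$. Convexity of $\Psi$ gives $\Psi(y,u(y))>\Psi(y',u')$ for all $y\ne y'$.

On a small ball around $y=0$, the first term of $\Psi$ alone exceeds $\Psi(y',u')$. We can therefore change the tracker inside this ball without changing the minimizer. Using a Lipschitz cutoff, we make it equal to the optimal tracker near zero.

The planner selects $y'$, so $r=Eu'=x$ and $\mathrm{gap}=u'^\top Hu'>0$. Replacing the tracker by $y\mapsto a\,u(y/a)$ and the dual variable by $av$, with $a>0$, preserves consensus and multiplies the gap by $a^2$. ∎

## D Proof of Theorem 4

Below, $c$ denotes constants that may depend on the problem and the initialization, but not on $k$.

**Step 1: the actor's normalized errors are summable.** Completing squares backward in time gives gains $K_t^*$ and matrices $R_t\succ0$ such that every input sequence satisfies
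$$
\mathcal D(u)+\tfrac\rho2\|y-x\|^2=p^*(y;\xi)+\sum_{t<T}\|u_t-K_t^*s_t\|_{R_t}^2 .
$$
Comparing Hessians in $u_t$ shows that $R_t$ is bounded above by the corresponding diagonal block of $R+\frac\rho2E^\top E$. Hence $\beta I\preceq R_t^{-1}$.

Put $\Delta_t=K_t-K_t^*$ and $v_t=\Delta_ts_t$. Then $p^\pi-p^*=\sum_t\|v_t\|_{R_t}^2$, and the chain rule gives
$$
\tfrac12\nabla_{K_t}p^\pi=(R_tv_t+z_t)s_t^\top,\qquad
z_t=\sum_{j>t}G_{jt}^\top\Delta_j^\top R_jv_j .
$$
Here $G_{jt}=\partial s_j/\partial u_t$ is the closed-loop sensitivity, a polynomial in $K_{t+1},\dots,K_{j-1}$. Expanding (4), and using $\|s_t\|^2\le m_k$ and $\beta I\preceq R_t^{-1}$, we get
$$
\begin{aligned}
\|\Delta_t^+\|_F^2-\|\Delta_t\|_F^2
&\le\frac\beta{m_k}\Big(-2v_t^\top(R_tv_t+z_t)+\|R_tv_t+z_t\|_{R_t^{-1}}^2\Big)\\
&=\frac\beta{m_k}\Big(\|z_t\|_{R_t^{-1}}^2-\|v_t\|_{R_t}^2\Big).
\end{aligned}
\tag{8}
$$

We claim that each $\Delta_t$ is bounded over episodes and that $\sum_k\|v_t\|_{R_t}^2/m_k<\infty$. We argue by backward induction on $t$. If the claim holds at all later times, then $\|z_t\|^2\le c\sum_{j>t}\|v_j\|_{R_j}^2$, so $\sum_k\|z_t\|^2/m_k<\infty$. This also covers $t=T-1$, where $z_t=0$. Summing (8) over episodes proves the claim at time $t$.

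Consequently all gains are bounded, and
$$a_k:=\frac{p^{\pi_k}(y_k;\xi_k)-p^*(y_k;\xi_k)}{m_k}\ge0\qquad\text{satisfies}\qquad\sum_ka_k<\infty .$$

**Step 2: the on-policy error controls the planning error.** Let $\phi_k(y)=\mathcal C(y-\nu_k)+p^*(y;\xi_k)$. The optimal tracker $\pi^*$ is linear, so $\phi_k$ has the fixed Hessian $2(Q+P^{\pi^*})\succ0$ by Appendix A. The planner's optimality condition is
$$\nabla\phi_k(y_k)=-\nabla_y\sum_t\|v_t\|_{R_t}^2 .$$
Each $v_t$ is linear in $(y,\xi)$, with coefficients bounded by Step 1. Thus $\|\nabla\phi_k(y_k)\|^2\le c\,a_km_k$, and strong convexity gives $\phi_k(y_k)\le\min\phi_k+c\,a_km_k$. Moreover,
$$\min\phi_k\le\phi_k\big(x^*(\xi_k)+\nu_k\big)\le J^*(\xi_k)+\tfrac\rho2\|\nu_k\|^2 .$$
Since $\mathcal L_k=\phi_k(y_k)+a_km_k-\frac\rho2\|\nu_k\|^2$, we obtain
$$\mathcal L_k-J^*(\xi_k)\le c\,a_km_k. \tag{9}$$

**Step 3: closing the loop.** In LQR, $\nu^*=-2Qx^*/\rho$ is linear in $\xi$, so $\Theta^*$ exists. Lemma 2 therefore applies with $\rho_0=0$ and $\sigma=(1-\eta)\rho$.

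The reference $y_k$ solves a linear system with matrix $Q+P^{\pi_k}\succeq Q+P^{\pi^*}\succ0$. Its right side is linear in $(\nu_k,\xi_k)$ with bounded coefficients. Since the gains and initial conditions are bounded, it follows that $m_k\le c(1+\|Z_k\|_F^2)$. Lemma 2 and (9) now give
$$1+\|Z_{k+1}\|_F^2\le(1+c\,a_k)\big(1+\|Z_k\|_F^2\big).$$
Because $\sum_ka_k<\infty$, both $Z_k$ and $m_k$ are bounded. The right side of (9) is then summable. Summing Lemma 2 over all episodes proves that $\sum_k\mathrm{gap}_k$ and $\sum_k\|w_k\|^2$ are finite. ∎
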